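# BONSAI Grows Back: Irrelevant Parameters Leave Their Defaults at Every Finite Lengthscale

Claude

*Autonomous unpublished manuscript*

## Abstract

BONSAI is a Bayesian optimization (BO) policy that resets parameters to their defaults whenever doing so costs only a fraction of the acquisition gain. It is known to remove every change to an irrelevant parameter whose lengthscale is infinite. We ask how often such a parameter stays at its default when the lengthscale is finite, and show that the long-run frequency is zero. For GP-UCB with a Matérn-$\nu$ kernel in dimension $d$, the irrelevant coordinates of the first $T$ queries are uniformly distributed up to constant factors, at all scales above $T^{-1/(2\nu+d)}$. This holds for every objective in the RKHS ball and all thresholds bounded away from one. An analogous law holds for noise-free expected improvement, up to a factor $\log\log T$. We then replace the relative threshold by a fixed price per change. With a local surrogate, this rule has regret $\tilde O(T^a)$ and makes unnecessary changes in only $\tilde O(T^{(1-a)(2+d/\nu)})$ rounds, for every attainable exponent $a<1$. No policy improves this trade-off by more than logarithmic factors.

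## 1 Introduction

A system tuned by BO often starts from a trusted default, and each parameter moved away from it creates work for whoever must approve the experiment. Daulton et al. (2026) proposed BONSAI to avoid changes that do not help. It maximizes the acquisition function and then resets coordinates, subject to a relative limit on the acquisition value lost.

Their main sparsity guarantee assumes that irrelevant coordinates have infinite lengthscales, so that resetting them is free. They point out that fitted lengthscales are finite, and they bound the cost of a reset by a multiple of the inverse lengthscale. This suggests that a long lengthscale should work almost as well as an infinite one. We therefore ask: *if a parameter has no effect and its lengthscale is finite, how often does BONSAI leave it at its default?*

In the long run, it almost never does. Along an irrelevant direction the objective is constant, so the acquisition varies on the scale of the exploration bonus. BONSAI's tolerance shrinks at least as fast as that bonus. The default therefore remains acceptable only while it is about as uncertain as every other value of the parameter. Under a Matérn kernel, maintaining this balance requires sampling all values about equally often.

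**Contributions.**

1. We determine, up to constants, the distribution of the irrelevant coordinates queried by BONSAI with GP-UCB (Theorem 6.2). No growth or uniqueness condition is imposed on the maximizer. To our knowledge, the result is new even for unpruned GP-UCB.
2. We prove the corresponding law for noise-free expected improvement (EI), up to a factor $\log\log T$ (Theorem 6.4).
3. We show that sparsity still fails with learned lengthscales of subpolynomial size, and that no threshold schedule restores the guarantee (Proposition 6.7).
4. We identify the optimal trade-off between regret and unnecessary changes, and attain it with a pruning rule (Theorems 6.5 and 6.6).

## 2 Background

**Matérn surrogates.** Let $\mathbb X=[0,1]^d$. The kernel $k$ has unit variance, smoothness $\nu>0$, lengthscales $\ell_j\in(0,\infty)$, and spectral density

$$\hat k(\omega)=c_{\nu,d}\Big(\prod_j\ell_j\Big)\Big(2\nu+\sum_j\ell_j^2\omega_j^2\Big)^{-\nu-d/2}.$$

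Its reproducing kernel Hilbert space (RKHS) consists of the restrictions to $\mathbb X$ of functions in $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm $\|\cdot\|$ (see Bull, 2011). We maximize a function $f$ with $\|f\|\le B$. Write $f^\star=\max f$ and $R_T=\sum_{t\le T}(f^\star-f(x_t))$.

The multiset $\mathcal D_t$ contains $n_0\ge1$ initial points and the queries $x_1,\dots,x_t$. A zero-mean Gaussian process (GP) with noise variance $\lambda$ gives posterior mean $\mu_t$ and standard deviation $\sigma_t$. In the *noisy* setting, $\lambda>0$ and the noise is conditionally $R$-sub-Gaussian with $R>0$. In the *noise-free* setting, $\lambda=0$, observations are exact, and $|\mu_t-f|\le B\sigma_t$.

**Confidence bounds.** For $\lambda>0$, put $\|g\|_t^2=\|g\|^2+\lambda^{-1}\sum_{y\in\mathcal D_t}g(y)^2$. Evaluation at $x$ has dual norm $\sigma_t(x)$. Let $\mathbf K_t$ be the kernel matrix of $\mathcal D_t$. With probability at least $1-\delta$, for all $t\ge0$,

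$$\|\mu_t-f\|_t\le B+R\lambda^{-1/2}\sqrt{\log\det(I+\mathbf K_t/\lambda)+2\log(1/\delta)}\tag{1}$$

(Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Let $\gamma_t$ be the maximum of $\frac12\log\det(I+\mathbf K_t/\lambda)$ over designs of size $n_0+t$. On the event (1),

$$|\mu_{t-1}-f|\le\bar\beta_t\sigma_{t-1},\qquad \bar\beta_t:=B+R\lambda^{-1/2}\sqrt{2(\gamma_{t-1}+\log(1/\delta))}.$$

**Acquisition functions.** GP-UCB uses $\alpha_t=\mu_{t-1}+\beta_t\sigma_{t-1}$ (Srinivas et al., 2010). Put $F_t=\max_{\mathcal D_t}f$. Noise-free EI uses $\alpha_t(x)=\mathbb E(\mu_{t-1}(x)+\sigma_{t-1}(x)\xi-F_{t-1})_+$, where $\xi$ is standard normal.

## 3 Related Work

**Default-aware BO.** S. Liu et al. (2023) encourage sparsity by penalizing the objective or the acquisition. Our priced rule is a greedy, reset-only form of their acquisition penalty. Daulton et al. (2026) bound BONSAI's regret, in the spirit of the analysis of inexact maximization by Kim et al. (2025). Their sparsity results for finite lengthscales assume that acquisition gaps in a given round lie on the correct side of the threshold. We show that this rarely happens along a long run.

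**Where queries fall.** Vazquez and Bect (2010) give conditions under which EI queries are dense. Wenzel et al. (2021) prove quasi-uniformity for noise-free rules that always nearly maximize $\sigma_t$ over the whole domain. This includes EI when $f=0$. Y. Liu (2026) counts noise-free EI visits near a unique maximizer under a growth condition. Bånkestad et al. (2026) study the attraction of queries to the boundary. Our results allow noise (for UCB), pruning, and arbitrary concentration of the relevant coordinates.

**Techniques.** Wang and Zhang (2023) combine bump functions with local log-determinant estimates to bound the regret of GP-UCB from below. Our two local lemmas are of this kind and use the finite-rank decomposition of Vakili et al. (2021). Y. Liu (2026) bounds visits to a dyadic cube by evaluating an earlier acquisition at a later query, as we do in condition (F2). Our main new step, Lemma A.3, compares visits between parallel regions without losing a factor for the number of scales. The trade-off results adapt cellwise surrogates (Janz et al., 2020), lenient-regret counting (Cai et al., 2021), and the testing argument of Scarlett et al. (2017).

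## 4 Problem Setting

Fix a default $x^{\rm def}\in\mathbb X$. Let $J$ be a set of $m\ge1$ coordinates on which $f$ does not depend. It need not contain all such coordinates. Write $x=(u,z)$ with $z=x_J$, and call $\{u\}\times[0,1]^m$ a *fiber*. For a closed axis-parallel cube $W\subseteq[0,1]^m$, possibly a single point, define

$$N_T(W)=\#\{t\le T:z_t\in W\}.$$

If the coordinates in $J$ have infinite lengthscales, BONSAI satisfies $N_T(\{x_J^{\rm def}\})=T$ (Daulton et al., 2026).

Let $x^{(j)}$ denote $x$ with coordinate $j$ reset to its default. Round $t$ is *wasteful* if some $j$ satisfies $x_t^{(j)}\ne x_t$ and $f(x_t^{(j)})\ge f(x_t)$. Let $M_T$ count the wasteful rounds up to time $T$. Every round that changes an irrelevant parameter is wasteful.

## 5 Methodology

### 5.1 Relative Pruning

Put $\alpha_t^*=\max_{\mathbb X}\alpha_t$ and $b_t=\max_{\mathcal D_{t-1}}\alpha_t$. BONSAI obtains $x_t$ by resetting some coordinates of a maximizer of $\alpha_t$, while ensuring that

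$$\alpha_t^*-\alpha_t(x_t)\le\rho_t(\alpha_t^*-b_t).\tag{2}$$

Theorems 6.2 and 6.4 use only (2). They cover greedy pruning, exact pruning, no pruning, and all ways of breaking ties.

### 5.2 Priced Pruning

Fix a price $\tau>0$. Start at a maximizer $x$ of $\alpha_t$. While some non-default coordinate $j$ satisfies

$$\alpha_t(x)-\alpha_t(x^{(j)})\le\tau,$$

replace $x$ by $x^{(j)}$. Query the resulting point. As in BONSAI, pruning takes $O(d^2)$ acquisition evaluations.

We apply this rule to ordinary UCB and to the following *cellwise UCB*. For $\tau\le1$ and a sufficiently large constant $C_\beta$, set

$$\beta=C_\beta\sqrt{\log(2/(\tau\delta))},\qquad\kappa=\tau/(2\beta),\qquad h=1/\lceil\kappa^{-1/\nu}\rceil.$$

Tile $\mathbb X$ by closed cubes of side $h$. Each cell $Q$ keeps its own GP, initially without data, and

$$\alpha_t(x)=\max_{Q\ni x}\,[\mu^Q(x)+\beta\sigma^Q(x)].$$

The query is assigned to a cell attaining this maximum. That cell stores the observation exactly when $\sigma^Q(x_t)>\kappa$.

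## 6 Theoretical Analysis

All proofs are in Appendix A.

### 6.1 Preliminaries

Unless stated otherwise, $\rho_t\le1-\eta$ for all $t\ge2$ and some $\eta\in(0,1]$. This includes both schedules in the main experiments of Daulton et al., namely $\rho_t=0.2$ and $\rho_t=1/t$.

**Assumption 6.1 (Exploration schedule).** The sequence $\beta_t$ is nondecreasing, $\beta_{2t}\le2\beta_t$, and $\bar\beta_t\le\theta\beta_t$ for some $\theta<1$.

Wang and Zhang (2023) use the same kind of slack $\theta$. By subadditivity of information gain, the assumption holds for $\beta_t=1.01\bar\beta_t$. It also holds for the schedule $B+R\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}$ of Daulton et al. whenever $\lambda>1$. Proposition 6.7(a) removes the slack and covers that schedule at $\lambda=1$.

Constants $c,C>0$ may change from line to line. They depend only on $k,d,\lambda,B,R,n_0,\eta,\theta$ unless indicated. Define

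$$p=2\nu+d\quad\text{if }\lambda>0,\qquad p=d\quad\text{if }\lambda=0.$$

### 6.2 The Distribution of Irrelevant Parameters

**Theorem 6.2 (Uniform spreading under UCB).** In the noisy setting, suppose Assumption 6.1 and (2) hold. With probability at least $1-\delta$, for every $T\ge1$ and every cube $W$ of side $w$,

$$N_T(W)\le CT\big(w+T^{-1/(2\nu+d)}\big)^m,$$

and

$$N_T(W)\ge cTw^m\qquad\text{whenever }w\ge CT^{-1/(2\nu+d)}.$$

Thus every weak limit of the empirical distribution of $z_1,\dots,z_T$ has a density bounded above and below. Neither the default nor the boundary retains any mass. Taking $m=1$ and $w=0$ for each irrelevant coordinate answers our question.

**Corollary 6.3 (Loss of sparsity).** On the same event, BONSAI changes *every* irrelevant parameter in all but $O(T^{1-1/(2\nu+d)})$ of the first $T$ rounds.

These changes are not numerically negligible. For any fixed tolerance $w$, the limiting fraction of rounds in which a given irrelevant parameter lies within $w$ of its default is at most $Cw$.

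**Theorem 6.4 (Uniform spreading under EI).** In the noise-free setting, suppose $m<d$ and (2) holds for EI. Put $L_T=\log\log(16T)$. For every $T\ge1$ and every cube $W$ of side $w$,

$$N_T(W)\le CL_T\,T(w+T^{-1/d})^m,$$

and $N_T(W)\ge cTw^m/L_T$ whenever $w\ge C(L_T/T)^{1/d}$.

### 6.3 The Price of Sparsity

The wasteful rounds of Corollary 6.3 are largely avoidable.

**Theorem 6.5 (Priced pruning).** In the noisy setting, each of the following holds with probability at least $1-\delta$, simultaneously for all $T$.

1. For ordinary UCB with nondecreasing $\beta_t\ge\bar\beta_t$,
$$R_T\le d\tau T+C\beta_T\sqrt{T\gamma_T},\qquad M_T\le C\beta_T^2\gamma_T/\tau^2.$$
2. For cellwise UCB,
$$R_T\le(d+1)\tau T+\tilde O(\tau^{-1-d/\nu}),\qquad M_T=\tilde O(\tau^{-2-d/\nu}),$$
where $\tilde O$ hides constants and powers of $\log(2/(\tau\delta))$.

For a given horizon and any $r\ge1$, take $\tau=r\beta_T\sqrt{\gamma_T/T}$ in part 1. This multiplies the usual regret bound by $O(r)$ and reduces the fraction of wasteful rounds to $O(r^{-2})$, with no change to the surrogate. Part 2 is optimal up to logarithms.

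**Theorem 6.6 (Lower bound for all policies).** Let the noise be independent $\mathcal N(0,R^2)$, and let $0<\tau\le c$. Suppose a policy has $\mathbb ER_T\le\tau T$ for every objective of norm at most $B$. Then, on every objective of norm at most $B/2$ with $m$ irrelevant coordinates,

$$\mathbb EM_T\ge c\,\tau^{-2-m/\nu}.$$

Apply Theorem 6.5 with $\tau=T^{a-1}$ and $\delta=1/T$, and apply Theorem 6.6 to $f=0$. Among policies with worst-case expected regret $\tilde O(T^a)$, the optimal worst-case expected number of wasteful rounds is

$$T^{(1-a)(2+d/\nu)}\quad\text{up to logarithms},\qquad\frac{\nu+d}{2\nu+d}\le a<1.$$

For $\nu>d/2$, the regret guarantee of Daulton et al. has exponent $a=\frac12+\frac d{2\nu+d}$. At that regret level, $\tilde O(T^{1-d/(2\nu)})$ wasteful rounds suffice. BONSAI has $(1-o(1))T$ of them whenever some parameter is irrelevant.

### 6.4 Extensions

**Proposition 6.7 (Robustness of the failure).**

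**(a) No slack.** For noisy UCB with any $\beta_t\ge\bar\beta_t$, the upper bound in Theorem 6.2 holds with an extra factor $\log(2T)$.

**(b) Learned lengthscales.** Suppose that in each round $t\le T$ the model uses data-dependent lengthscales within a factor $\Gamma\in[1,T]$ of the $\ell_j$. Suppose its posterior remains calibrated: $|\hat\mu_{t-1}-f|\le\theta\beta_t\hat\sigma_{t-1}$ with $\beta_t\ge B$ for noisy UCB, or $|\hat\mu_{t-1}-f|\le B\hat\sigma_{t-1}$ for noise-free EI with $m<d$. Then (2) implies

$$N_T(W)\le C\,\Gamma^C\,T(w+T^{-1/p})^m\log(2T).$$

**(c) Arbitrary thresholds.** Let $f$ be constant, and suppose some initial point differs from the default by at least $h_0>0$ in every coordinate. Under Assumption 6.1, both bounds of Theorem 6.2 hold for BONSAI with *any* thresholds $\rho_t\in[0,1]$, even history-dependent ones. The constants depend on $h_0$ instead of $\eta$.

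By (b), the default frequency still vanishes if $\Gamma=T^{o(1)}$. The initialization condition in (c) holds almost surely once a single uniformly random point has been evaluated.

## 7 Discussion

Infinite lengthscales are a singular case for BONSAI. The long-run frequency with which an irrelevant parameter keeps its default is one at $\ell_j=\infty$ and zero at every finite $\ell_j$. A price that eventually exceeds the confidence width avoids this failure, and Theorem 6.6 quantifies the exploration that no policy can avoid.

Our constants depend on the lengthscales and the dimension, so the results do not contradict the gains that Daulton et al. observe at small budgets. They concern the sequence of evaluated configurations, and a single good sparse point may still appear in that sequence. For exact visits to the default we prove only an upper bound. We leave open squared exponential kernels, noisy EI, and whether shrinkage priors increase irrelevant lengthscales quickly enough to escape Proposition 6.7(b).

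## References

- Y. Abbasi-Yadkori (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- M. Bånkestad, S. Jarl, J. Sjölund (2026). Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.
- A. D. Bull (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- X. Cai, S. Gomes, J. Scarlett (2021). Lenient regret and good-action identification in Gaussian process bandits. *ICML*.
- S. Daulton, D. Eriksson, M. Balandat, E. Bakshy (2026). BONSAI: Bayesian optimization with natural simplicity and interpretability. arXiv:2602.07144.
- D. Janz, D. R. Burt, J. González (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.
- H. Kim, C. Liu, Y. Chen (2025). Bayesian optimization with inexact acquisition: Is random grid search sufficient? *UAI*.
- S. Liu, Q. Feng, D. Eriksson, B. Letham, E. Bakshy (2023). Sparse Bayesian optimization. *AISTATS*.
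- Y. Liu (2026). Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
- J. Scarlett, I. Bogunovic, V. Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- E. Vazquez, J. Bect (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140.
- W. Wang, X. Zhang (2023, revised version). On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.
- T. Wenzel, G. Santin, B. Haasdonk (2021). A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. *J. Approx. Theory* 262.
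- J. Whitehouse, Z. S. Wu, A. Ramdas (2023). On the sublinear regret of GP-UCB. *NeurIPS*.

## Appendix A: Proofs

Write $\epsilon_t=\sigma_{t-1}(x_t)$, and write $\sigma_D$ for the posterior standard deviation given a design $D$. All balls are open sup-norm balls. For any feature map $\phi$ of $k$,

$$\sigma_D(x)^2=\min_a\Big\{\Big\|\phi(x)-\sum_{y\in D}a_y\phi(y)\Big\|^2+\lambda\sum_{y\in D}a_y^2\Big\}.\tag{3}$$

Hence $\sigma_D\le1$, and $\sigma_D$ can only increase if points are removed or $\lambda$ is increased. For $h\le1$, the quantities $1+\lambda h^{-2\nu}$ and $h^{d-p}$ agree up to constants.

### A.1 Two Local Estimates

Fix a smooth $\psi$ supported in $(-1,1)^d$ with $0\le\psi\le1$ and $\psi(0)=1$. Put $\psi_{x,h}=\psi((\cdot-x)/h)$. Rescaling the Fourier integral for the Sobolev norm gives

$$\|\psi_{x,h}\|^2\le C_0h^{-2\nu}\qquad(0<h\le1).\tag{4}$$

**Lemma A.1 (Small variance requires nearby data).** If the ball of radius $h\le1$ around $x$ contains $n$ points of $D$, then

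$$\sigma_D(x)^{-2}\le C_0h^{-2\nu}+n/\lambda.$$

For $\lambda=0$, the last term is read as zero if $n=0$ and as infinity otherwise.

*Proof.* Apply the dual-norm inequality $g(x)^2\le\sigma_D(x)^2(\|g\|^2+\lambda^{-1}\sum_{y\in D}g(y)^2)$ to $g=\psi_{x,h}$. For $\lambda=0$, this inequality holds without the sum whenever $g$ vanishes on $D$. ∎

Any axis-parallel segment of length $1/3$ contains a point at distance at least $c/T$ from $\mathcal D_T$. Therefore, for every $u$, every cube $Z\subseteq[0,1]^m$ of side at least $1/3$, and every $t\le T$,

$$\max_{z\in Z}\sigma_{t-1}(u,z)\ge cT^{-\nu}.\tag{5}$$

**Lemma A.2 (Capacity of a cell).** Let $y_1,\dots,y_n$ lie in a cube of side $h\le1$. Suppose that for all $i$,

$$\sigma_D(y_i)\le\Lambda h^\nu,\qquad\sigma_{D\cup\{y_1,\dots,y_{i-1}\}}(y_i)\ge h^\nu.$$

Then $n\le Ch^{d-p}\log(2+\Lambda)$. If $\lambda>0$, the posterior covariance matrix $\Sigma$ of these points given $D$ also satisfies $\log\det(I+\Sigma/\lambda)\le C\log(2+\Lambda)$.

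*Proof.* Use the features $\phi(x)(\omega)=e^{\mathrm i\omega\cdot x}$ in $L^2(\hat k(\omega)\,d\omega)$, viewed as a real Hilbert space. Fix an integer $r>\nu$. On a cube with center $x_0$ and side $g$, approximate $\phi(x)$ by

$$\mathbf 1_{\{|\omega|\le1/g\}}\,e^{\mathrm i\omega\cdot x_0}\sum_{l<r}\frac{(\mathrm i\omega\cdot(x-x_0))^l}{l!}.$$

These approximants lie in a space whose dimension depends only on $r$ and $d$. Since $\hat k(\omega)\le C|\omega|^{-2\nu-d}$, their squared error is at most

$$C\int\min\{1,(g|\omega|)^{2r}\}\,|\omega|^{-2\nu-d}\,d\omega\le Cg^{2\nu}.$$

Split the given cube into a sufficiently large constant number of subcubes and add the corresponding spaces. This gives a space $V$ of dimension $q\le C$ with $\operatorname{dist}(\phi(y_i),V)^2\le h^{2\nu}/4$ for all $i$.

The posterior given $D$ has features $\Pi\phi(x)$ for a linear contraction $\Pi$. For $\lambda>0$, it is $(I+\lambda^{-1}\sum_{y\in D}\phi(y)\otimes\phi(y))^{-1/2}$. For $\lambda=0$, it is an orthogonal projection. Decomposing these features along $\Pi V$ and its orthogonal complement gives $\Sigma=\Sigma_1+\Sigma_2$, where both terms are positive semidefinite and

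$$\operatorname{rank}\Sigma_1\le q,\qquad\operatorname{tr}\Sigma_1\le n\Lambda^2h^{2\nu},\qquad\operatorname{tr}\Sigma_2\le nh^{2\nu}/4.$$

Put $\lambda'=\lambda+h^{2\nu}$ and $v=nh^{2\nu}/\lambda'$. Observing the $y_i$ with noise variance $\lambda'$ leaves each successive posterior variance at least $h^{2\nu}$. The determinant chain rule and concavity of $\log\det$ now give

$$\frac v2\le n\log\Big(1+\frac{h^{2\nu}}{\lambda'}\Big)\le\log\det\Big(I+\frac\Sigma{\lambda'}\Big)\le q\log(1+\Lambda^2v)+\frac v4.$$

Thus $v\le C\log(2+\Lambda)$, which bounds both $n$ and the displayed determinant. For $\lambda>0$, replacing $\lambda'$ by $\lambda$ multiplies the log-determinant by at most $\lambda'/\lambda\le1+1/\lambda$. ∎

### A.2 Comparing Visits Along Fibers

Let $n_T(W)$ count the points of $\mathcal D_T$ whose $z$-component lies in the interior of $W$.

**Lemma A.3 (Transfer of visits).** Assume $m<p$. Let $Z\subseteq[0,1]^m$ be a cube of side at least $1/3$, and let $K,\Lambda\ge1$. Suppose $S\subseteq\{1,\dots,T\}$ satisfies

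$$\sigma_{t-1}(u_t,z)\le K\epsilon_t\qquad(t\in S,\ z\in Z),\tag{F1}$$

$$\sigma_{s-1}(x_t)\le\Lambda(\epsilon_s+\epsilon_t)\qquad(s,t\in S,\ s\le t).\tag{F2}$$

Put $L=\log(2+\Lambda)$. For every cube $W$ of side $w$:

1. $\#\{t\in S:z_t\in W\}\le CK^{2+d/\nu}L\,T(w+T^{-1/p})^m$.
2. If $Z=[0,1]^m$, $|S|\ge T/4$, and $w\ge C_K(L/T)^{1/p}$, then $n_T(W)\ge c_KTw^m/L$.

Here $c_K$ and $C_K$ may also depend on $K$.

*Proof.* Choose $A=CK^{1/\nu}\ge1$ so that $C_0A^{-2\nu}\le\frac12(2^\nu K)^{-2}$. We first show that for cubes $W$ and $W'\subseteq Z$ of the same side $w>0$, and any $0<h_*\le w/(2A)$,

$$\#\{t\in S:z_t\in W\}\le CL\big[K^{2+d/\nu}n_T(W')+w^mh_*^{-p}\big].\tag{6}$$

By (F1) and (5), $\epsilon_t>0$ on $S$. Put $h_i=2^{-i}$, and assign $t\in S$ the level $i\ge0$ for which $h_i^\nu\le\epsilon_t<(2h_i)^\nu$.

Consider the level-$i$ rounds whose queries lie in a given cube of side $h_i$, and let $s$ be the first. By (F2), all of them satisfy $\sigma_{s-1}(x_t)\le2^{\nu+1}\Lambda h_i^\nu$. Lemma A.2 with $D=\mathcal D_{s-1}$ bounds their number by

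$$CLh_i^{d-p}.\tag{7}$$

*Coarse levels.* The set $[0,1]^{d-m}\times W$ is covered by $h_i^{m-d}\lceil w/h_i\rceil^m$ cubes of side $h_i$. By (7), the levels with $h_*<h_i\le w$ contribute at most $CLw^mh_*^{-p}$. Since $p>m$, those with $h_i>w$ contribute at most $CLw^{m-p}\le CLw^mh_*^{-p}$.

*Fine levels.* For $h_i\le h_*$, call $(i,Q)$ *marked* if $Q\subseteq[0,1]^{d-m}$ is a dyadic cube of side $h_i$ containing $u_t$ for some level-$i$ round $t\in S$. When $m=d$, there is a single zero-dimensional cube at each level. Put

$$H_i=(w/h_i)^mh_i^{d-p},\qquad\text{so that }H_{i+1}\ge2H_i.$$

By (7), at most $CLH_i$ level-$i$ rounds of $S$ have their query in $Q\times W$.

Let $t$ witness that $(i,Q)$ is marked, and let $Q^+$ be the $Ah_i$-neighborhood of $Q$. The set $Q^+\times\operatorname{int}W'$ contains at least $(w/(4Ah_i))^m$ disjoint balls of radius $Ah_i$ centered on the fiber of $x_t$. At each center, (F1) gives $\sigma_T<2^\nu Kh_i^\nu$. By Lemma A.1 and the choice of $A$, each ball contains at least $cK^{-2}h_i^{d-p}$ design points. Hence

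$$\#\big(\mathcal D_T\cap(Q^+\times\operatorname{int}W')\big)\ge cK^{-2}A^{-m}H_i.\tag{8}$$

Process the marked pairs from the finest level to the coarsest. Select a pair if its $Q^+$ is disjoint from those already selected. The neighborhood of every marked pair then meets that of a selected pair of equal or finer level. Conversely, the neighborhood of a selected pair of level $j$ meets at most $CA^{d-m}$ neighborhoods at each level $i\le j$. Since $\sum_{i\le j}H_i\le2H_j$,

$$\sum_{\text{marked }(i,Q)}H_i\le CA^{d-m}\sum_{\text{selected }(j,Q)}H_j\le CK^2A^d\,n_T(W').$$

The last step uses (8) and disjointness. This proves (6).

*Part 1.* After enlarging $W$, we may assume $w\ge T^{-1/p}$. The claim is trivial if $w>1/3$. Otherwise $Z$ contains at least $(6w)^{-m}$ cubes of side $w$ with disjoint interiors. One of them satisfies $n_T(W')\le(6w)^m(T+n_0)$. Apply (6) with $h_*=T^{-1/p}/(2A)$, and note that $A^p\le CK^{2+d/\nu}$.

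*Part 2.* Use the given cube as the comparison cube in (6), and sum over at most $(2/w)^m$ cubes of side $w$ covering $[0,1]^m$. This yields

$$T/4\le C_1L\big[K^{2+d/\nu}w^{-m}n_T(W)+h_*^{-p}\big].$$

Take $h_*=(8C_1L/T)^{1/p}$, which is admissible by the assumption on $w$, and rearrange. ∎

### A.3 Proof of Theorem 6.2

On the event (1),

$$(1-\theta)\beta_t\sigma_{t-1}\le\alpha_t-f\le2\beta_t\sigma_{t-1}.\tag{9}$$

Put $G_t=\alpha_t^*-f(x_t)$. Since $b_t\ge F_{t-1}$, condition (2) gives $\alpha_t(x_t)\ge\eta\alpha_t^*+(1-\eta)F_{t-1}$ for $t\ge2$. Therefore

$$2\beta_t\epsilon_t\ge\eta G_t-(f(x_t)-F_{t-1})_+.$$

Call $t\ge2$ a *jump* if $f(x_t)-F_{t-1}>\eta G_t/2$, and *regular* otherwise. Regular rounds satisfy

$$G_t\le4\beta_t\epsilon_t/\eta.\tag{10}$$

*Jumps are rare.* The potential $\Phi_t=f^\star-F_t+T^{-\nu}$ is nonincreasing and lies in $[T^{-\nu},2B+1]$. Apply (5) and (9) on the fiber of a maximizer of $f$. Since $\beta_t\ge B$, we obtain $\alpha_t^*\ge f^\star+cT^{-\nu}$, and hence $G_t\ge c\Phi_t$. At a jump,

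$$\Phi_{t-1}-\Phi_t=f(x_t)-F_{t-1}\ge c\Phi_t.$$

There are thus at most $C\log(2T)$ jumps up to time $T$.

*Regular rounds satisfy (F1).* Since $f(u_t,z)=f(x_t)$, inequalities (9) and (10) give

$$(1-\theta)\beta_t\sigma_{t-1}(u_t,z)\le G_t\le4\beta_t\epsilon_t/\eta.$$

This is (F1) with $Z=[0,1]^m$ and constant $K$.

*They satisfy (F2) within a block.* Let $s\le t$ be regular rounds in $(T'/2,T']$, so that $\beta_t\le2\beta_s$. Then

$$(1-\theta)\beta_s\sigma_{s-1}(x_t)\le(\alpha_s^*-f^\star)+(f^\star-f(x_t))\le G_s+G_t\le8\beta_s(\epsilon_s+\epsilon_t)/\eta.$$

This is (F2) with constant $\Lambda$.

For the upper bound, apply Lemma A.3(1) with horizon $T'=\lfloor T/2^j\rfloor$ to each nonempty block. The bounds sum geometrically because $m<p$. Round 1 and the jumps add $O(\log(2T))=O(T^{1-m/p})$.

For the lower bound, apply Lemma A.3(2) to the regular rounds in $(T/2,T]$. If the constant in $w\ge CT^{-1/p}$ is large enough, then $w\le1$ forces $T$ to be large enough that at least $T/4$ of these rounds exist. It also makes $Tw^m\ge Tw^p$ large enough to absorb the subtraction in $N_T(W)\ge n_T(W)-n_0$. ∎

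### A.4 Proof of Theorem 6.4

Let $\Psi(y)=\mathbb E(y+\xi)_+$. This function is positive and increasing. It satisfies $y\le\Psi(y)\le y_++1$, and $\Psi(-y)\le e^{-y^2/2}$ for $y\ge0$. Put $I_t(x)=f(x)-F_{t-1}$. As in Bull (2011), with $I=I_t(x)$ and $\sigma=\sigma_{t-1}(x)>0$,

$$\sigma\Psi(I/\sigma-B)\le\alpha_t(x)\le\sigma\Psi(I/\sigma+B).\tag{11}$$

Consequently $\alpha_t(x)\le I_++(B+1)\sigma$. If $I\ge0$, then also

$$\alpha_t(x)\ge\max\{I-B\sigma,\ \sigma\Psi(-B)\}\ge c(I+\sigma).$$

Both consequences remain valid when $\sigma=0$.

EI vanishes on the design, so $b_t=0$. Let $\Phi_t$ be as in Section A.3. Condition (2), together with (5) on a maximizing fiber, gives

$$\alpha_t(x_t)\ge\eta\alpha_t^*\ge c\Phi_{t-1}\ge cT^{-\nu}\qquad(2\le t\le T).\tag{12}$$

Now call $t\ge2$ a jump if $I_t(x_t)>\epsilon_t$, and regular otherwise. At a jump, $(B+2)(\Phi_{t-1}-\Phi_t)\ge\alpha_t(x_t)\ge c\Phi_{t-1}$. There are again at most $C\log(2T)$ jumps. On a regular round,

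$$0<\eta\alpha_t^*\le(B+2)\epsilon_t,\qquad y:=I_t(x_t)/\epsilon_t\le1.\tag{13}$$

*Condition (F1).* Let $t$ be regular, and suppose $\sigma_{t-1}(u_t,z)=r\epsilon_t$ with $r\ge2$. By (11) and (12),

$$\eta r\,\Psi(y/r-B)\le\Psi(y+B).$$

If $y\le-4B$, then $y/r-B\ge y+B$, so $r\le1/\eta$. Otherwise $y/r\ge-2B$, so $r\le\Psi(1+B)/(\eta\Psi(-3B))$. Thus (F1) holds with $Z=[0,1]^m$ and constant $K$.

*Condition (F2).* Let $s\le t$ be regular, and put $\sigma=\sigma_{s-1}(x_t)\ge\epsilon_t>0$. If $I_s(x_t)\ge-\sigma$, then (11) and (13) give

$$\sigma\Psi(-1-B)\le\alpha_s^*\le(B+2)\epsilon_s/\eta.$$

Otherwise, since $F_t$ is nondecreasing,

$$\sigma<-I_s(x_t)\le-I_t(x_t)=-y\epsilon_t.$$

In this case, (11), (12), and $\epsilon_t\le1$ give $\Psi(y+B)\ge cT^{-\nu}$. Hence $-y\le C\sqrt{\log(2T)}$.

Thus (F2) holds with $\Lambda=C\sqrt{\log(2T)}$, and $\log(2+\Lambda)$ is of order $L_T$. Apply both parts of Lemma A.3 to all regular rounds up to $T$. The remaining rounds and the initial design are absorbed as in Section A.3. ∎

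### A.5 Proof of Theorem 6.5

Suppose $\alpha_t\ge f$ everywhere and $\alpha_t(x_t)\le f(x_t)+e_t$. At most $d$ resets occur, and each loses at most $\tau$. Hence

$$f^\star-f(x_t)\le d\tau+e_t.\tag{14}$$

Every coordinate $j$ that remains changed satisfies

$$f(x_t)+e_t\ge\alpha_t(x_t)>\alpha_t(x_t^{(j)})+\tau\ge f(x_t^{(j)})+\tau.$$

A wasteful round therefore has $e_t>\tau$.

*Part 1.* On the event (1), take $e_t=2\beta_t\epsilon_t$. The determinant chain rule gives $\sum_{t\le T}\epsilon_t^2\le C\gamma_T$. Now sum (14) using Cauchy–Schwarz, and use $M_T\le\sum_{t\le T}e_t^2/\tau^2$.

*Part 2.* We have $2^{-\nu}\kappa\le h^\nu\le\kappa$. Apply Lemma A.2 to the points stored in one cell, with $D=\varnothing$ and $\Lambda=h^{-\nu}$. The cell stores at most $C\kappa^{-2}\log(2/\kappa)$ points, and its log-determinant is at most $C\log(2/\kappa)$.

The decision to store an observation is made before its noise is seen. Thus (1) applies to each cell, with failure probability $\delta h^d$. Its right side is at most $C\sqrt{\log(4\beta/(\tau\delta))}$, which is at most $\beta$ for large enough $C_\beta$. By a union bound, with probability at least $1-\delta$ we may take $e_t=2\beta\sigma^Q(x_t)$ in every round, where $Q$ is the assigned cell.

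Exactly the stored rounds have $e_t>\tau$, so

$$M_T\le Ch^{-d}\kappa^{-2}\log(2/\kappa).$$

Using $\sigma^Q\le(\sigma^Q)^2/\kappa$ on these rounds, and the chain rule within each cell,

$$\sum_{\text{stored }t}e_t\le C\beta h^{-d}\kappa^{-1}\log(2/\kappa).$$

Summing (14) and substituting the values of $h$ and $\kappa$ completes the proof. ∎

### A.6 Proof of Theorem 6.6

Let $f_0$ be the given objective, and let $u^\star$ index a maximizing fiber. Define $h$ by $8\tau\sqrt{C_0}\,h^{-\nu}=B/2$.

Each coordinate range contains an open interval of length $1/2$ that avoids its default. There are therefore $q=\lfloor1/(4h)\rfloor^m$ disjoint balls $U_i$ of radius $h$, centered at points $(u^\star,z^i)$, in which all coordinates in $J$ are non-default. For small $\tau$, we have $q\ge c\tau^{-m/\nu}$ and $q\ge8(1+n_0)$. By (4), the functions

$$f_i=f_0+8\tau\,\psi_{(u^\star,z^i),h}$$

have norm at most $B$.

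Let $V_i$ count the evaluations in $U_i$, including initial ones. Under $f_0$, every round with its query in some $U_i$ is wasteful. Hence some $i$ satisfies

$$\mathbb E_0V_i\le(\mathbb E_0M_T+n_0)/q\le(T+n_0)/q.$$

Markov's inequality gives $\mathbb P_0(V_i>T/2)\le1/4$. Under $f_i$, each query outside $U_i$ has regret at least $8\tau$. The regret assumption therefore gives $\mathbb P_i(V_i\le T/2)\le1/4$.

The two laws are thus at total variation distance at least $1/2$. Pinsker's inequality and the chain rule for relative entropy yield

$$\frac12\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{(8\tau)^2}{2R^2}\,\mathbb E_0V_i.$$

It follows that $\mathbb E_0M_T+n_0\ge qR^2/(64\tau^2)$. The term $n_0$ is absorbed when $\tau$ is small. ∎

### A.7 Proof of Proposition 6.7

For (a) and (b), note that (F1) and (5) imply $\epsilon_t\ge cT^{-\nu}/K$. Since $\sigma\le1$, condition (F2) then holds automatically with $\Lambda=CKT^\nu$.

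**(a)** Let $Z_0=[0,1/3]^m$ and $Z_1=[2/3,1]^m$. Fix a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^{d-m}\times Z_0$ and zero on $[0,1]^{d-m}\times Z_1$. Multiplication by $\chi$ is bounded on the Sobolev space and does not increase absolute values at design points. Thus $\|\chi g\|_{t-1}\le C_\chi\|g\|_{t-1}$, with $C_\chi\ge1$ independent of the design.

In this norm, let $v_x$ be the unit vector satisfying $g(x)=\sigma_{t-1}(x)\langle g,v_x\rangle_{t-1}$ for all $g$. For $x$ in the first region and $x'$ in the second,

$$\langle\chi v_x,\ v_x-v_{x'}\rangle_{t-1}=1.$$

Hence $\|v_x-v_{x'}\|_{t-1}\ge1/C_\chi$. The parallelogram law gives $\|v_x+v_{x'}\|_{t-1}\le2\theta'$, where $\theta'=(1-1/(4C_\chi^2))^{1/2}<1$. On the event (1),

$$\frac{(f-\mu_{t-1})(x)}{\sigma_{t-1}(x)}+\frac{(f-\mu_{t-1})(x')}{\sigma_{t-1}(x')}\le2\theta'\beta_t.$$

In each round, therefore, the lower bound in (9) holds with $\theta'$ throughout at least one of the two regions. We also have $0\le\alpha_t-f\le2\beta_t\sigma_{t-1}$ everywhere.

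The proof of (10) is unchanged. The count of jumps and the proof of (F1) need the lower bound in (9) only on that one region. Split the regular rounds according to the region, and apply Lemma A.3(1) to each class.

**(b)** The fitted spectral density is within a factor $\Gamma^{2\nu+2d}$ of $\hat k$. By (3),

$$\Gamma^{-\nu-d}\sigma_{t-1}\le\hat\sigma_{t-1}\le\Gamma^{\nu+d}\sigma_{t-1}.$$

Repeat the jump counts and the proofs of (F1) in Sections A.3 and A.4 with $\hat\sigma$ in place of $\sigma$. In the potential $\Phi_t$, replace $T^{-\nu}$ by $\Gamma^{-\nu-d}T^{-\nu}$. Since $\Gamma\le T$, there are still $O(\log(2T))$ jumps. Regular rounds satisfy (F1) for $\hat\sigma$ with a constant, and hence for $\sigma$ with $K=C\Gamma^{2\nu+2d}$. Apply Lemma A.3(1).

**(c)** Let $x^\circ$ be the specified initial point. Put $E_t=\max_x\sigma_{t-1}(x)$, which is nonincreasing, and put $a=(1-\theta)/2$.

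A query $x_s$ at distance less than $h_0$ from $x^\circ$ has no default coordinate. It was therefore not pruned, and it maximizes $\alpha_s$. Since $f$ is constant, (9) gives $\epsilon_s\ge aE_s$.

Fix $t$, and consider the earlier queries in the ball of radius $h=\frac12h_0(aE_t)^{1/\nu}$ around $x^\circ$. Group them by the integer $i\ge0$ for which $2^iE_t\le E_s<2^{i+1}E_t$. To each nonempty group, apply Lemma A.2 with a cube of side $(a2^iE_t)^{1/\nu}$, with $\Lambda=2/a$, and with the design preceding the group's first round. The group has at most $C4^{-i}E_t^{-2}$ members.

Including initial points, the ball thus contains at most $CE_t^{-2}$ points of $\mathcal D_{t-1}$. Lemma A.1 gives $\sigma_{t-1}(x^\circ)\ge cE_t$.

For every $\rho_t\le1$, condition (2) implies $\alpha_t(x_t)\ge b_t\ge\alpha_t(x^\circ)$. By (9),

$$\epsilon_t\ge a\,\sigma_{t-1}(x^\circ)\ge cE_t.$$

All rounds therefore satisfy (F1) and (F2) with constant $K$ and $\Lambda$. Lemma A.3 gives both bounds. ∎
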